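# The Best Convergence Rates of Multilevel Newton Methods without Fine Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Newton methods use the gradient of a function of $N$ variables together with $n\times n$ restrictions of its Hessian. Their fast global rates rely on the option of falling back on the full Hessian. We determine, up to logarithmic factors, what can be achieved on convex quadratics once this option is removed. However the coarse spaces are chosen, adaptively or at random, the worst-case error stays at the level of the conjugate gradient method for about $\min\{N,(N/n)^2\}$ iterations, which is the time needed to reconstruct the whole Hessian. If the Hessian has bounded trace, coarse models do help, and the best dimension-free rate is $1/(k^3+nk^{5/2})$. Both lower bounds follow from a theorem on arbitrary linear measurements. Solving a positive definite system with condition number $\kappa$ to accuracy $\varepsilon$ takes $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds, even if $cN^2/\log^2(\kappa/\varepsilon)$ measurements of the matrix are allowed.

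**Key words.** Multilevel methods, Newton-type methods, oracle complexity, random subspaces

**MSC codes.** 90C25, 90C60, 65F10

## 1. Introduction

Consider the problem
$$f^*=\min_{x\in\mathbb R^N}f(x),$$
where $f$ is convex and has an $L$-Lipschitz Hessian. Let $R$ be the largest distance from the sublevel set $\{f\le f(x_0)\}$ to the set of minimizers. The Cubic Newton method [17] and the gradient-regularized Newton method [7, 14] converge at the rate $\mathcal O(LR^3/k^2)$. This rate does not depend on the size of the Hessian. First-order methods need a bound $\|\nabla^2f\|\le M$, and in high dimension their best rate is $MR^2/k^2$ [16].

For large $N$, multilevel methods replace the Hessian by a *coarse Hessian* $\mathbf R\nabla^2f(x)\mathbf P$, where $\mathbf R=\mathbf P^T\in\mathbb R^{n\times N}$ and $n\ll N$. The operator $\mathbf R$ may change at every iteration, so the coarse spaces can span $\mathbb R^N$ after $N/n$ iterations. One might hope that a good rule for choosing them gives Newton-like behavior from then on. *We ask for the best rate attainable from gradients and coarse Hessians, over all rules for choosing the coarse spaces and all ways of using them.* We answer this for quadratics. These have $L=0$, so our lower bounds apply for every value of $L$.

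### 1.1. The Regularized Multilevel Method and other Related Work

For convex problems, Tsipinakis and Parpas [22] use the coarse step
$$x_{k+1}=x_k-\mathbf P_k\big(\mathbf R_k\nabla^2f(x_k)\mathbf P_k+\alpha_kI\big)^{-1}\mathbf R_k\nabla f(x_k),\qquad \alpha_k=\sqrt{L\|\mathbf R_k\nabla f(x_k)\|/2}.\tag{1.1}$$
They accept it only if
$$\|\mathbf R_k\nabla f(x_k)\|\ge\mu\|\nabla f(x_k)\|\quad\text{and}\quad\|\mathbf R_k\nabla f(x_{k+1})\|\ge\mu\|\nabla f(x_{k+1})\|,\tag{1.2}$$
and otherwise take a *fine* step with the full Hessian. This gives an $\mathcal O(k^{-2})$ rate that is free of $M$. Their randomized variant has no fine steps, but it assumes that (1.2) holds with a fixed probability, and they propose low-rank Hessians as a favorable case. Tsipinakis and Voigt [23] remove the second condition in (1.2) while retaining fine steps. The subspace cubic Newton method [12] has no fine steps, and its rate for $n<N$ is $\mathcal O(k^{-1})$.

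Known lower bounds do not settle our question. Those for second-order and lazy second-order oracles [1, 24] allow full Hessians, so they say nothing about quadratics. For quadratics, $\Omega(\sqrt\kappa\log(1/\varepsilon))$ matrix–vector products are needed in high dimension, even with randomization [5, 21]; see also [3, 16]. A coarse Hessian can be formed from $n$ such products. However, any argument that reveals these products stops at $k=N/n$, when the matrix is known. For rounds of general linear measurements, the closest result we know is that of Kacham and Woodruff [13]. They show that low-rank recovery needs $\Omega(\log N/\log\log N)$ rounds of $N^{2-\Omega(1)}$ measurements.

Several ingredients of our proofs come from earlier work.

- The Wishart matrix and its Schur complements were used for gradient queries by Braverman, Hazan, Simchowitz and Woodworth [3].
- Hiding an instance so that strong queries reduce to weak ones is the idea of lifting theorems [10].
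- Lemma 3.1 is a quantitative form of an argument of Flanders [8], and Lemma 3.3 controls adaptivity by mutual information, as in [20].
- Lemma 3.4 uses a form of adaptive sampling [6], and Lemma 3.5 uses a completion in the manner of Parrott [19].
- The upper bound combines deflated conjugate gradients [18] with the randomized Nyström approximation [9].

### 1.2. Contributions

Our results are the following.

1. A randomized algorithm needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ *rounds* of linear measurements to minimize a strongly convex quadratic, unless it makes nearly $N^2$ measurements in total (Theorem 3.8).
2. Coarse Hessians do not improve the rate $MR^2/k^2$ while $k\log^2(2k)\le c\min\{N,(N/n)^2\}$. For Hessians of rank $r$, the same holds with $r$ in place of $N$. These thresholds are sharp up to the logarithm (Theorem 3.9 and Lemma 4.1).
3. Before the threshold, no rule for choosing $\mathbf R_k$ can ensure that (1.2) holds even once (Corollary 3.10).
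4. If $\operatorname{tr}\nabla^2f\le M$, the optimal dimension-free error on quadratics is $MR^2/(k^3+nk^{5/2})$, up to a factor $\log^2k$. We also obtain the optimal rates for faster spectral decay (Theorem 4.2). In effect, $k$ coarse Hessians of order $n$ are worth one of order $n\sqrt k$.

Section 2 defines the methods and the hard problem. Section 3 proves the lower bounds, and Section 4 gives a method that attains them.

## 2. Coarse Methods and the Hard Problem

**Definition 2.1.** A *call* specifies a point $x$ and a matrix $\mathbf R$ with at most $n$ rows. It returns $f(x)$, $\nabla f(x)$ and $\mathbf R\nabla^2f(x)\mathbf R^T$. A *coarse method* makes $k$ calls and outputs a point $\hat x$. Each call, and the output, may be any measurable function of a random seed and the earlier answers.

No restriction is placed on memory, on arithmetic or on the span of the iterates. From now on $x_0=0$ and
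$$f(x)=\tfrac12x^THx-b^Tx,\tag{2.1}$$
where $b$ is known and the symmetric matrix $H$ is unknown. We write $\langle E,H\rangle=\operatorname{tr}(E^TH)$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Definition 2.2.** A *$(k,Q)$-algorithm* works in $k$ rounds. In each round it chooses a batch of symmetric matrices $E$, depending on its seed and on earlier rounds, and receives the numbers $\langle E,H\rangle$. It uses at most $Q$ matrices in total and then outputs $\hat x$.

For (2.1), the value $f(x)$ is determined by $x$, $b$ and $\nabla f(x)$. A coarse method is therefore a $(k,Q)$-algorithm with $Q=k(N+n^2)$.

We now define a random problem in dimension $N=5D$. Fix an integer $a\in[2,D]$ and a number $\eta\in(0,1/e]$. Put $\Lambda=\log(1/\eta)$ and $\theta=2^{15}$. Let
$$X\in\mathbb R^{D\times(D+a)},\qquad G_1,G_2\in\mathbb R^{2D\times D},\qquad W\in\mathbb R^{2D\times2D},\qquad W'\in\mathbb R^{5D\times5D}$$
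have independent $\mathcal N(0,1/D)$ entries. Set $A=XX^T$, $G=(G_1,G_2)$ and
$$F_0=[\,I_D\ \ 0\ \ 0\,],\qquad F_1=[\,G_1\ \ I_{2D}\ \ 0\,],\qquad F_2=[\,G_2\ \ 0\ \ I_{2D}\,].$$
With $\operatorname{sym}(Z)=(Z+Z^T)/2$, take $b=F_0^Te_1$ and
$$H=F_0^TAF_0+\theta\operatorname{sym}(F_1^TWF_2+\eta W')+3\theta(F_1^TF_1+F_2^TF_2)+6\theta\eta I.\tag{2.2}$$

The first term carries the core problem $f_A(u)=\frac12u^TAu-e_1^Tu$ on $\mathbb R^D$. The second term masks it with noise, and the last two restore convexity. Apart from the terms in $\eta$, the added quadratic forms vanish on the random subspace $\ker F_1\cap\ker F_2$.

For a fixed symmetric $E$, define
$$E_0=F_0EF_0^T,\qquad q(E)=\|F_1EF_2^T\|_F^2+\eta^2\|E\|_F^2.$$
Then
$$\langle E,H\rangle=\langle E_0,A\rangle+\theta\langle F_1EF_2^T,W\rangle+\theta\eta\langle E,W'\rangle+(\text{a function of }E\text{ and }G).\tag{2.3}$$
Given $G$, this is an observation of $\langle E_0,A\rangle$ with Gaussian noise of variance $\theta^2q(E)/D$.

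To avoid the noise, an algorithm must learn about $G$. We will show that all its precise information about $A$ is then contained in the action of $A$ on a small subspace, and that each round reduces the error only slightly.

## 3. Complexity Analysis

For a subspace $V\subseteq\mathbb R^D$, let $\Pi_V$ be the orthogonal projector onto the *complement* $V^\perp$.

### 3.1. Main inequalities and assumptions

We use four standard facts.

**(F1)** An $m\times m'$ standard Gaussian matrix has norm larger than $\sqrt m+\sqrt{m'}+s$ with probability at most $e^{-s^2/2}$ [4].

**(F2)** If $m,a\ge2$ and $Z$ is an $m\times(m+a)$ standard Gaussian matrix, then $\mathbb E\|Z^\dagger\|\le e\sqrt{m+a}/a$ [11, Proposition 10.2].

**(F3)** Orthonormal linear functionals of a standard Gaussian vector take independent standard normal values, even if each functional is chosen after seeing the previous values. This follows from rotation invariance.

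**(F4)** Let $V$ be fixed and $d=D-\dim V$. The Schur complement $S$ of $A$ on $V^\perp$ is independent of the restriction $A|_V:V\to\mathbb R^D$. It has the law of $YY^T$, where $Y\in\mathbb R^{d\times(d+a)}$ has independent $\mathcal N(0,1/D)$ entries [15, Theorem 3.2.10]. By induction, the same conditional law holds when $V$ is built by adaptive matrix–vector products; cf. [3]. Extending $S$ by zero, we have $A=A'+S$, where $A'$ is determined by $A|_V$.

**Assumption 1.** The dimension $D$ exceeds a large absolute constant. A deterministic $(k,Q)$-algorithm is run on (2.2). It uses exactly $Q\ge1$ matrices $E^1,\dots,E^Q$, and they are orthonormal.

The last requirement costs nothing: apply Gram–Schmidt, discard dependent matrices and pad the last round. Let $\mathcal M_t$ be the span of the matrices of rounds $1,\dots,t$. It is determined by the answers of rounds $1,\dots,t-1$.

For a space $\mathcal M$ of real symmetric matrices, let $\mathcal M_{\mathbb C}=\mathcal M+i\mathcal M$. The formulas for $E_0$ and $q(E)$ also make sense for complex $E$. Define
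$$\varphi(E)=\log\det(I+E_0E_0^*),\qquad\Psi(\mathcal M)=\max_{E\in\mathcal M_{\mathbb C}}\{\varphi(E)-8q(E)\}\ge0.$$
Differentiating in $\zeta\in\mathbb C$, with $Z=\hat E_0+\zeta E_0$, gives
$$\partial_\zeta\partial_{\bar\zeta}\,\varphi(\hat E+\zeta E)=\operatorname{tr}\big[E_0^*(I+ZZ^*)^{-1}E_0(I+Z^*Z)^{-1}\big]\ge0.\tag{3.1}$$
Thus $\varphi$ is subharmonic on every complex line.

The first lemma shows that, outside a subspace of dimension $\mathcal O(\Psi)$, every measurement in $\mathcal M$ is noisy.

**Lemma 3.1.** *For every $G$ and $\mathcal M$ there is a subspace $V_*\subseteq\mathbb R^D$ with $\dim V_*\le12\Psi(\mathcal M)$ such that*
$$\|\Pi_{V_*}E_0\Pi_{V_*}\|_F\le8\sqrt{q(E)}\qquad\text{for all }E\in\mathcal M.$$

*Proof.* Let $\hat E$ maximize $\varphi-16q$ on $\mathcal M_{\mathbb C}$. A maximizer exists because $q$ is positive definite and $\varphi$ grows logarithmically. The maximum is nonnegative, so
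$$\Psi\ge\varphi(\hat E)-8q(\hat E)\ge\varphi(\hat E)/2.$$
Hence $Z=\hat E_0$ has at most $2\Psi/\log2\le3\Psi$ singular values that are at least $1$.

Let $V_*$ be spanned by the real and imaginary parts of the corresponding left and right singular vectors. Then $(I+ZZ^*)^{-1}$ and $(I+Z^*Z)^{-1}$ both dominate $\frac12\Pi_{V_*}$. The Laplacian of $\zeta\mapsto(\varphi-16q)(\hat E+\zeta E)$ is nonpositive at $0$. By (3.1), this gives $\frac14\|\Pi_{V_*}E_0\Pi_{V_*}\|_F^2\le16q(E)$. ∎

We next bound $\Psi$ for a space that does not depend on $G$. Let $\mathcal G$ be the event $\{\|G_1\|\le4,\ \|G_2\|\le4\}$. By (F1), it fails with probability at most $2e^{-D/2}$.

**Lemma 3.2.** *If $\mathcal M$ is fixed and has dimension $Q$, then*
$$\mathbb E\big[e^{D\Psi(\mathcal M)/32}\mathbf 1_{\mathcal G}\big]\le(290/\eta^2)^Q.$$

*Proof.* First fix a real symmetric $E$ and put $Y=F_0EF_2^T$. Then $F_1EF_2^T$ equals $G_1Y$ plus a matrix that does not involve $G_1$. We integrate over the $2D$ rows of $G_1$. A shift can only decrease this Gaussian integral, so
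$$\mathbb E\Big[e^{-\frac D2\|F_1EF_2^T\|_F^2}\,\Big|\,G_2\Big]\le\det(I+YY^T)^{-D}\le\det(I+YY^T)^{-D/4}.$$

The matrix $Y$ equals $E_0G_2^T$ plus a constant. In an eigenbasis of $E_0$, with eigenvalues $\sigma_j$, its rows are therefore independent Gaussian vectors in $\mathbb R^{2D}$ with covariances $\sigma_j^2I/D$. Let $\delta_j$ be the distance of row $j$ from the span of the earlier rows. Gram–Schmidt applied to the rows of $[\,I\ \ Y\,]$ gives
$$\det(I+YY^T)\ge\prod_j(1+\delta_j^2).$$
Given the earlier rows, $\delta_j^2$ stochastically dominates $\sigma_j^2\xi$, where $\xi=\chi^2_D/D$. Since $\Gamma(x+y)\ge x^y\Gamma(x)$ for $y\ge1$,
$$\mathbb E\,\xi^{-D/4}=(D/2)^{D/4}\,\Gamma(D/4)/\Gamma(D/2)\le2^{D/4}.$$
The reverse Minkowski inequality with exponent $-D/4$ now yields
$$\mathbb E(1+\sigma_j^2\xi)^{-D/4}\le(1+\sigma_j^2/2)^{-D/4}\le(1+2\sigma_j^2)^{-D/16}.$$
Consequently
$$\mathbb E\,e^{-\frac D2\|F_1EF_2^T\|_F^2}\le\det(I+2E_0^2)^{-D/16}.$$

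For complex $E=E'+iE''$ we have $E_0E_0^*\preceq2(E_0')^2+2(E_0'')^2$. Hence $e^{\varphi(E)}\le\det(I+2(E_0')^2)\det(I+2(E_0'')^2)$. The Cauchy–Schwarz inequality and the real case give
$$\mathbb E\,e^{\frac D{32}\varphi(E)-\frac D4q(E)}\le e^{-\frac D4\eta^2\|E\|_F^2}.\tag{3.2}$$

It remains to pass to the maximum. With Lebesgue measure on $\mathcal M_{\mathbb C}\cong\mathbb C^Q$, we claim that
$$e^{D\Psi/32}\int e^{-\frac D4q}\le\int e^{\frac D{32}\varphi-\frac D4q}.\tag{3.3}$$
Write the variable on the right as $\hat E+E$, where $\hat E$ attains $\Psi$. Expand $q(\hat E+E)$ and apply Jensen's inequality under the probability density proportional to $e^{-Dq(E)/4}$. This density is invariant under $E\mapsto e^{is}E$. So the cross term of $q$ has mean zero, and by (3.1) the mean of $\varphi(\hat E+E)$ is at least $\varphi(\hat E)$. This proves (3.3).

On $\mathcal G$ we have $q(E)\le290\|E\|_F^2$, so the left integral is at least $(4\pi/(290D))^Q$. By (3.2), the right integral has expectation at most $(4\pi/(\eta^2D))^Q$. ∎

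The space $\mathcal M_k$ does depend on $G$, but only through $Q$ noisy numbers.

**Lemma 3.3.** *Under Assumption 1,*
$$\mathbb E[\Psi(\mathcal M_k)\mathbf 1_{\mathcal G}]\le C\big(Q\Lambda/D+\sqrt Q\big).$$

*Proof.* Let $y\in\mathbb R^Q$ be the vector of answers. Given $(X,G,W)$ and the earlier answers, $y_j$ is normal with variance $\theta^2\eta^2/D$, by (F3). Bessel's inequality and (F1) give $\mathbb E\|y\|^2\le\mathbb E\|H\|_F^2\le CD$. The Gaussian law maximizes entropy for a given second moment, so the mutual information satisfies
$$I(G;y)\le I(X,G,W;y)\le\frac Q2\log\frac{CD^2}{Q\eta^2}\le Q\Lambda+CD\sqrt Q.$$
The space $\mathcal M_k$ is a function of $y$. Compare the joint law of $(G,y)$ with the product of its marginals, under which Lemma 3.2 applies. The Donsker–Varadhan inequality gives
$$\frac D{32}\,\mathbb E[\Psi(\mathcal M_k)\mathbf 1_{\mathcal G}]\le I(G;y)+\log\big(1+(290/\eta^2)^Q\big).$$
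The result follows. ∎

The subspace $V_*$ for $\mathcal M_k$ is available only at the end of the run. To count rounds, we need nested subspaces that are built as the run proceeds. The following construction is used only in the analysis and does not affect the algorithm.

Set $V_0=\{0\}$. Given $V_t$, let $u_t$ minimize $f_A$ on $V_t$, and put
$$g_t=\nabla f_A(u_t)\in V_t^\perp,\qquad\Delta_t=f_A(u_t)-f_A^*.$$
For $t=1,\dots,k$, start from $V=V_{t-1}+\operatorname{span}\{g_{t-1}\}$ and repeat the following *draw* for as long as possible.

> Choose $E\in\mathcal M_t$ such that $B=\Pi_VE_0\Pi_V$ has $\|B\|_F>18\sqrt{q(E)}$. Add to $V$ one vector from an orthonormal eigenbasis of $B$, selected with probability proportional to its squared eigenvalue.

The choices of $E$ and of the basis follow a fixed measurable rule. The random selections use a seed $\omega$ that is independent of everything else. Each draw increases $\dim V$, so the process stops, and we call the result $V_t$. By construction,
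$$\|\Pi_{V_t}E_0\Pi_{V_t}\|_F\le18\sqrt{q(E)}\qquad\text{for all }E\in\mathcal M_t.\tag{3.4}$$
Finally, set $V_{k+1}=V_k+\operatorname{span}\{g_k,F_0\hat x\}$.

Let $\mathcal F_t$ be generated by $G$, $\omega$, the answers of the first $t$ rounds, and the pairs $(V_s,A|_{V_s})$ with $s\le t$. Then $g_t$ and $V_{t+1}$ are $\mathcal F_t$-measurable.

**Lemma 3.4.** *Let Assumption 1 hold, with $k+2\le D/4$ and $Q\le cD^2/\Lambda^2$. Then $\dim V_{k+1}\le D/2$ with probability at least $0.99$.*

*Proof.* Condition on $(X,G,W,W')$. This fixes every $\mathcal M_t$, and only $\omega$ remains random. Let the columns of $U$ be an orthonormal basis of the subspace $V_*$ that Lemma 3.1 gives for $\mathcal M_k$. For the current $V$, define
$$T=\Pi_VU,\qquad\Phi=\log\det(I+\eta^{-2}T^TT),\qquad J=T(\eta^2I+T^TT)^{-1}T^T.$$
Then
$$0\le\Phi\le3\Lambda\dim V_*,\qquad0\preceq J\preceq I,\qquad\|(I-J)T\|\le\eta/2.$$
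Adding a unit vector $v\perp V$ changes $\Phi$ by $\log(1-v^TJv)\le-v^TJv$. So $\Phi$ never increases, and a draw decreases it in conditional expectation by at least
$$\operatorname{tr}(BJB)/\|B\|_F^2\ge\|JB\|_F^2/\|B\|_F^2.$$

To bound this ratio, write
$$E_0=\Pi_{V_*}E_0\Pi_{V_*}+UK^T+KU^T,\qquad K=(I-\tfrac12UU^T)E_0U.$$
Here $\|K\|_F\le\|E_0\|_F\le\sqrt{q(E)}/\eta$. Lemma 3.1 and the bound on $(I-J)T$ give
$$\|(I-J)B(I-J)\|_F\le8\sqrt{q(E)}+\eta\|K\|_F\le9\sqrt{q(E)}\le\tfrac12\|B\|_F.$$
Since $B-(I-J)B(I-J)=JB+(I-J)BJ$, it follows that $\|JB\|_F\ge\frac14\|B\|_F$.

Each draw thus decreases $\Phi$ by at least $1/16$ in conditional expectation. The expected number of draws is therefore at most $48\Lambda\dim V_*\le576\Lambda\Psi(\mathcal M_k)$.

Now remove the conditioning. By Lemma 3.3 and Markov's inequality, there are more than $D/4$ draws with probability at most
$$2e^{-D/2}+C\big(Q\Lambda^2/D^2+\Lambda\sqrt Q/D\big)\le0.01.$$
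At most $k+2$ other vectors are added. ∎

The next lemma describes the information about $A$ that lies outside $V_t$.

**Lemma 3.5.** *Let Assumption 1 hold and $0\le t\le k$. Given $\mathcal F_t$, the Schur complement $S$ of $A$ on $V_t^\perp$ has the law in (F4), reweighted by a factor proportional to $e^{\ell_t(A'+S)}$. Here $\ell_t\le0$ is an $\mathcal F_t$-measurable quadratic function. Moreover, the variable*
$$\Gamma_t=\frac{16}D\,\|\Pi_{V_t}\nabla\ell_t(A)\Pi_{V_t}\|\,\|A\|$$
*satisfies $\mathbb E[\Gamma_t^2\mathbf 1_{\{\Gamma_t>1\}}]\le1/D$.*

*Proof.* Apply Gram–Schmidt to $E^1,E^2,\dots$ in the inner product of the form $\theta^2q/D$, and call the results $\tilde E^j$. By (2.3) and (F3), given $G$ the answers are equivalent to
$$\tilde y_j=\langle\tilde E_0^j,A\rangle+\xi_j,$$
where the $\xi_j$ are independent standard normal variables, independent of $(A,G,\omega)$. Let $Q_t=\dim\mathcal M_t$ and
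$$\ell_t(B)=-\frac12\sum_{j\le Q_t}\big(\tilde y_j-\langle\tilde E^j_0,B\rangle\big)^2.$$
Each $\tilde E^j$ is a function of $G$ and earlier answers. By Bayes' formula, conditioning on $G$, $\omega$ and the answers of $t$ rounds reweights the law of $A$ by $e^{\ell_t(A)}$. Once these data are fixed, $V_1,\dots,V_t$ are built by deterministic adaptive matrix–vector products with $A$. The first claim now follows from (F4).

For the second claim, note that $\nabla\ell_t(A)=\sum_{j\le Q_t}\xi_j\tilde E_0^j$. Put $\tau=324D/\theta^2$, and let $\mathcal L_t$ be the space of symmetric matrices supported on $V_t^\perp$. These spaces decrease with $t$. By (3.4) and the orthonormality of the $\tilde E^j$,
$$\sum_{j\le Q_t}\langle\tilde E_0^j,B\rangle^2\le\tau\|B\|_F^2\qquad\text{for all }B\in\mathcal L_t.\tag{3.5}$$

The space $\mathcal L_t$ is random, so we extend (3.5) to all symmetric $B$. Let $t(j)$ be the round of measurement $j$. We construct symmetric matrices $K_j$ such that
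$$\langle K_j,\cdot\rangle=\langle\tilde E_0^j,\cdot\rangle\ \text{ on }\mathcal L_{t(j)},\qquad\sum_{i\le j}\langle K_i,B\rangle^2\le\tau\|B\|_F^2\ \text{ for all symmetric }B.$$
Given $K_1,\dots,K_{j-1}$, the function
$$B\mapsto\Big(\tau\|B\|_F^2-\sum_{i<j}\langle K_i,B\rangle^2\Big)^{1/2}$$
is a seminorm. By (3.5) and nesting, it dominates $\langle\tilde E_0^j,\cdot\rangle$ on $\mathcal L_{t(j)}$. The Hahn–Banach theorem gives a dominated extension, and we let $K_j$ be the one of least Frobenius norm. Both $K_j$ and $t(j)$ are functions of $(A,G,\omega,\xi_1,\dots,\xi_{j-1})$.

The matrix $Z=\sum_{j\le Q_t}\xi_jK_j$ has the same compression to $V_t^\perp$ as $\nabla\ell_t(A)$. For a fixed unit vector $v$, the number $v^TZv$ is a sum of conditionally centered Gaussian increments with total variance at most $\tau$. Hence
$$\Pr(|v^TZv|>\lambda)\le2e^{-\lambda^2/(2\tau)}.$$
Take $\lambda=3s\sqrt{\tau D}$ with $s\ge1$, and use a $\frac14$-net of the sphere with at most $9^D$ points. This gives
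$$\Pr(\|Z\|>108sD/\theta)\le e^{-s^2D}.$$
By (F1), also $\Pr(\|A\|>16s^2)\le e^{-s^2D}$. Since $\theta>16\cdot108\cdot16$, we obtain $\Pr(\Gamma_t>s^3)\le2e^{-s^2D}$. Therefore
$$\mathbb E[\Gamma_t^2\mathbf 1_{\{\Gamma_t>1\}}]\le2\sum_{s=1}^\infty(s+1)^6e^{-s^2D}\le1/D.\qquad∎$$

We can now bound the progress of one round. The bound does not depend on how many of the measurements are made in that round.

**Lemma 3.6.** *Let Assumption 1 hold and $0\le t\le k$. On the event $\mathcal E_t=\{\dim V_{t+1}\le D/2\}$ we have $\Delta_{t+1}>0$ almost surely, and*
$$\mathbb E\big[\mathbf 1_{\mathcal E_t}\log(\Delta_t/\Delta_{t+1})\big]\le8a/D.$$

*Proof.* Condition on $\mathcal F_t$ and suppose that $\mathcal E_t$ holds. By induction $\Delta_t>0$, so $g_t\ne0$. Choose an orthonormal basis of $V_t^\perp$ that begins with $g_t/\|g_t\|$ and whose first $m$ vectors span $V_{t+1}\cap V_t^\perp$. Let $S_m$ be the leading $m\times m$ block of $S$. Block elimination gives
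$$\Delta_t=\tfrac12\|g_t\|^2(S^{-1})_{11},\qquad\Delta_t-\Delta_{t+1}=\tfrac12\|g_t\|^2(S_m^{-1})_{11}.$$

By Lemma 3.5, we may write $S=YY^T$, where $Y$ has density proportional to
$$\exp\big(-\tfrac D2\|Y\|_F^2+\ell_t(A'+YY^T)\big).$$
Condition also on all rows of $Y$ except the first row $h$. We use two orthogonal components of $h$.

- Let $z$ be its component orthogonal to all the other rows. It lies in a space of dimension $a+1$.
- Let $w$ be its component that lies in the span of the other rows and is orthogonal to rows $2,\dots,m$. It lies in a space of dimension $p=D-\dim V_{t+1}\ge D/2$.

A diagonal entry of an inverse Gram matrix is the reciprocal of the squared distance from that row to the span of the others. Thus $(S^{-1})_{11}=\|z\|^{-2}$ and $(S_m^{-1})_{11}=(\|z\|^2+\|w\|^2)^{-1}$, and so
$$\Delta_t/\Delta_{t+1}=1+\rho,\qquad\rho=\|z\|^2/\|w\|^2<\infty\quad\text{almost surely}.$$

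Consider the vector field $v(h)=z-\rho w$. It satisfies
$$\langle v,h\rangle=0,\qquad\operatorname{div}v=a+1-(p-2)\rho.$$
Integration by parts in $h$ gives, for the conditional expectations,
$$(p-2)\,\mathbb E\rho=a+1+\mathbb E\,\partial_v\ell_t.\tag{3.6}$$
All terms are integrable and there is no boundary term at $w=0$. Indeed, $p>2$, and the density is a Gaussian times the exponential of a nonpositive polynomial.

The derivative of $YY^T$ along $v$ is $e_1(Yv)^T+(Yv)e_1^T$. The first entry of $Yv$ vanishes, and its other entries are those of $-\rho Yw$. Hence $|\partial_v\ell_t|\le\frac D8\rho\gamma$, where
$$\gamma=\frac{16}D\,\|\Pi_{V_t}\nabla\ell_t(A)\Pi_{V_t}\|\,\|Y\|\,\|w\|.$$
We have $\|z\|,\|w\|\le\|Y\|\le\|A\|^{1/2}$, so $\gamma\le\Gamma_t$ and $\rho\gamma^2\le\Gamma_t^2$. Separating the cases $\gamma\le1$ and $\gamma>1$ gives
$$|\partial_v\ell_t|\le\tfrac D8\big(\rho+\Gamma_t^2\mathbf 1_{\{\Gamma_t>1\}}\big).$$

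Insert this in (3.6), use $p-2\ge3D/8$, and remove the conditioning. By Lemma 3.5,
$$\tfrac D4\,\mathbb E[\mathbf 1_{\mathcal E_t}\rho]\le a+1+\tfrac18\le2a.$$
The claim follows from $\log(1+\rho)\le\rho$. ∎

### 3.2. The Strongly Convex Case

It remains to relate the core problem to the full problem.

**Lemma 3.7.** *There is an absolute constant $C_0\ge2$ such that, for large $D$, the problem (2.2) satisfies the following with probability at least $0.98$:*
$$C_0^{-1}(a/D)^2I\preceq H\preceq C_0I,\qquad f(x)\ge f_A(F_0x)\ \text{ for all }x,\qquad f^*\le f_A^*+C_0\eta(D/a)^2|f_A^*|.$$

*Proof.* By (F1), (F2) and Markov's inequality, with probability at least $0.98$ we have
$$\|X\|,\|G_1\|,\|G_2\|,\|W\|\le4,\qquad\|W'\|\le6,\qquad A\succeq c(a/D)^2I.$$
Put $u=F_0x$ and $\sigma=\|F_1x\|^2+\|F_2x\|^2$. Then $|x^TF_1^TWF_2x|\le2\sigma$, so
$$u^TAu+\theta\sigma\le x^THx\le u^TAu+5\theta\sigma+12\theta\eta\|x\|^2.$$
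Also $\sigma\le34\|x\|^2$ and $\|x\|^2\le65(\|u\|^2+\sigma)$. This gives the first two claims.

For the third, take $u=A^{-1}e_1$ and $x=(u,-G_1u,-G_2u)$. Then $\sigma=0$ and $\|x\|^2\le65\|u\|^2\le C(D/a)^2|f_A^*|$. ∎

**Theorem 3.8.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$, $0<\varepsilon\le1/4$ and $N\ge C\sqrt\kappa\log(1/\varepsilon)$, and suppose that*
$$1\le k\le c\sqrt\kappa\log\frac1\varepsilon,\qquad1\le Q\le\frac{cN^2}{\log^2(\kappa/\varepsilon)}.$$
*Let $M>0$ and $b\ne0$. For every randomized $(k,Q)$-algorithm there is a matrix $H$ with $(M/\kappa)I\preceq H\preceq MI$ such that, with probability at least $0.9$,*
$$f(\hat x)-f^*\ge\varepsilon\,\big(f(0)-f^*\big).$$

*Proof.* Rotating and rescaling, we may take $M=C_0$ and $b=e_1$. We may also take $N=5D$, since up to four extra coordinates can be given the known Hessian $C_0I$. Choose
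$$a=\lceil C_0D/\sqrt\kappa\,\rceil,\qquad\eta=\varepsilon/\kappa.$$
For large $C$ we have $2\le a\le D$ and $a/D\le2C_0/\sqrt\kappa$. For small $c$ the hypotheses of Lemma 3.4 hold.

Fix the seed of the algorithm. Lemma 3.4, Lemma 3.6 and Markov's inequality show that, with probability at least $0.98$,
$$\log\frac{\Delta_0}{\Delta_{k+1}}\le\frac{800(k+1)a}D\le\frac12\log\frac1\varepsilon\le\log\frac1{2\varepsilon}.$$
Here $\Delta_0=|f_A^*|$, so this says $\Delta_{k+1}\ge2\varepsilon|f_A^*|$.

On the event of Lemma 3.7, the matrix $H$ has the required spectrum, and $f_A^*\le f^*\le f_A^*+\varepsilon|f_A^*|$. Since $F_0\hat x\in V_{k+1}$, on both events together
$$f(\hat x)-f^*\ge\Delta_{k+1}-\varepsilon|f_A^*|\ge\varepsilon|f_A^*|\ge\varepsilon\,\big(f(0)-f^*\big).$$
For every seed, both events occur together with probability at least $0.96$. Averaging over the seed gives a fixed admissible $H$ with the stated property. ∎

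The conjugate gradient method reaches accuracy $\varepsilon$ in $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ rounds of $N$ measurements. Theorem 3.8 says that raising the total budget almost to the number of entries of $H$ saves at most a constant factor in the number of rounds.

### 3.3. The Convex Case

We now return to coarse methods.

**Theorem 3.9.** *There is an absolute constant $c>0$ with the following property. Let $r\le N$, $k\ge1$ and*
$$k\log^2(2k)\le c\min\{r,(r/n)^2\}.\tag{3.7}$$
*For every $M>0$ and every coarse method with $k$ calls, there is a convex quadratic that has a minimizer, with $\operatorname{rank}H=r$ and $\|H\|\le M$, such that with probability at least $0.9$*
$$f(\hat x)-f^*\ge\tfrac14\big(f(0)-f^*\big)\ge\frac{cMR^2}{k^2}.$$

*Proof.* Let $f$ depend only on the first $r$ coordinates. A call then gives at most $r+n^2$ linear measurements of an $r\times r$ matrix. Apply Theorem 3.8 in dimension $r$, with $\varepsilon=1/4$, $\kappa=Ck^2$ and $Q=k(r+n^2)$. Its hypotheses follow from (3.7). The nonzero eigenvalues of $H$ are at least $M/\kappa$, so $R^2\le2\kappa(f(0)-f^*)/M$. ∎

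Since $M$ is arbitrary and $L=0$, no guarantee of the form $\mathcal O(LR^3/k^2)$ can hold in the range (3.7). In the other direction, let $n\ge2$ and split the coordinates into groups of at most $\lfloor n/2\rfloor$. One call for each pair of groups reveals the full Hessian of any function, in $\mathcal O((N/n)^2)$ calls. The Cubic Newton method can then be simulated. Thus, for $n\ge\sqrt N$, a Newton-type guarantee first becomes possible at $k\approx(N/n)^2$, up to the logarithm.

The lower bound also limits what can be assumed about (1.2).

**Corollary 3.10.** *Fix $L,\mu>0$, and suppose that (3.7) holds with $r=N$ and with $2k$ in place of $k$. Run $k$ steps of (1.1). Let each $\mathbf R_j$ have orthonormal rows and be chosen by any randomized rule from the gradients and coarse Hessians seen so far. Then there is a strongly convex quadratic on which, with probability at least $0.9$, the second condition in (1.2) fails at all $k$ steps.*

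*Proof.* The run is a coarse method with $2k$ calls. Use Theorem 3.8 as in the previous proof, with $\kappa=Ck^2$ and $\|b\|=M$. Put $\delta=f(0)-f^*\le\kappa M/2$.

With $d_j=x_{j+1}-x_j$, the step (1.1) satisfies
$$\|\mathbf R_j\nabla f(x_{j+1})\|=\alpha_j\|d_j\|,\qquad f(x_j)-f(x_{j+1})=\tfrac12d_j^THd_j+\alpha_j\|d_j\|^2.$$
So the function values do not increase, $\|d_j\|^2\le2\kappa\delta/M$, and $\alpha_j^2\le L\sqrt{2M\delta}\le L\sqrt\kappa M$. If the second condition holds at some step $j$, then
$$f(x_k)-f^*\le\frac\kappa{2M}\|\nabla f(x_{j+1})\|^2\le\frac{\kappa\,\alpha_j^2\|d_j\|^2}{2M\mu^2}\le\frac{\kappa^{5/2}L}{\mu^2M}\,\delta.$$
For $M>4\kappa^{5/2}L/\mu^2$ this is less than $\delta/4$, which has probability at most $0.1$. ∎

This does not contradict [22], where (1.2) is either tested or assumed. It shows that a better choice of coarse spaces cannot, in general, take the place of the fine steps.

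## 4. Matching Rates with Random Operators

When the spectrum of $H$ decays, coarse Hessians do improve the rate. Algorithm 1 assembles one large coarse Hessian from small ones. It then uses the gradient after a coarse step, which appears in (1.2) only as a test, to drive the conjugate gradient method.

**Algorithm 1** (assembled coarse model; $n\ge2$, $k\ge16$).

1. Set $s=\lfloor\sqrt k\rfloor$ and $m=s\lfloor n/2\rfloor$. Draw a standard Gaussian matrix $\mathbf P=[\mathbf P_1\ \cdots\ \mathbf P_s]\in\mathbb R^{N\times m}$ with blocks of equal width.
2. Make one call with $\mathbf R=[\mathbf P_i\ \ \mathbf P_j]^T$ for each pair $i<j$, and assemble $\mathbf P^TH\mathbf P$.
3. Define $x^+=x-\mathbf P(\mathbf P^TH\mathbf P)^\dagger\mathbf P^T\nabla f(x)$ and $\psi(x)=f(x^+)$.
4. Run $\nu=\lfloor k/4\rfloor-2$ conjugate gradient steps on $\psi$ from $0$, and output $\hat x=x_\nu^+$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$, continued by zeros. Put
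$$\tilde H=H-H\mathbf P(\mathbf P^TH\mathbf P)^\dagger\mathbf P^TH,$$
so that $0\preceq\tilde H\preceq H$. This is the error of the Nyström approximation of $H$. For $m\ge4$ and $l=\lfloor m/2\rfloor$, [9, Proposition 2.2] gives
$$\mathbb E\|\tilde H\|\le C\Big(\lambda_{l+1}+\frac1m\sum_{j>l}\lambda_j\Big).\tag{4.1}$$

**Lemma 4.1.** *Let $f$ be a convex quadratic with a minimizer. Algorithm 1 makes at most $k$ calls, and for $0\le i\le\nu$,*
$$f(\hat x)-f^*\le\frac{\min\{\|\tilde H\|,\lambda_{i+1}\}\,R^2}{2(2(\nu-i)+1)^2}.$$
*If $\operatorname{rank}H=r$ and $k\ge C\min\{r,(r/n)^2\}$, then $\hat x$ is almost surely a minimizer.*

*Proof.* Let $x^*$ be the minimizer nearest to $0$. Substituting $\nabla f(x)=H(x-x^*)$ gives
$$\psi(x)=f^*+\tfrac12(x-x^*)^T\tilde H(x-x^*),\qquad\nabla\psi(x)=\nabla f(x^+).$$
A gradient of $\psi$ therefore costs two calls. The total is at most $\binom s2+2(\nu+1)+1\le k$.

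The conjugate gradient error is at most $\frac12R^2\max\lambda\,p(\lambda)^2$, where the maximum is over the spectrum of $\tilde H$ and $p$ is any polynomial of degree at most $\nu$ with $p(0)=1$. Let $\tilde\lambda_j$ be the ordered eigenvalues of $\tilde H$. As in [2], we use a factor $1-\lambda/\tilde\lambda_j$ for each nonzero $\tilde\lambda_j$ with $j\le i$. These factors lie in $[0,1]$ on the interval $[0,\tilde\lambda_{i+1}]$. For the remaining factor we take the Chebyshev-type polynomial $p_0$ of degree $\nu-i$ that satisfies
$$\lambda\,p_0(\lambda)^2\le\frac{\tilde\lambda_{i+1}}{(2(\nu-i)+1)^2}$$
on that interval. The bound follows because $\tilde\lambda_{i+1}\le\min\{\|\tilde H\|,\lambda_{i+1}\}$.

Under the last hypothesis, either $\nu\ge r$ or $m\ge r$. In the first case take $i=r$. In the second case $\tilde H=0$ almost surely. ∎

For $\beta\ge1$, let $\mathcal Q_\beta(M)$ be the class of convex quadratics that have a minimizer and satisfy
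$$\sum_j\lambda_j^{1/\beta}\le M^{1/\beta}.$$
The case $\beta=1$ is the condition $\operatorname{tr}H\le M$.

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds for all $\beta\ge1$, $n\ge2$ and $k\ge16$.*

*(a) In every dimension and for every $f\in\mathcal Q_\beta(M)$, Algorithm 1 satisfies*
$$\mathbb E\,f(\hat x)-f^*\le\frac{C^\beta MR^2}{k^2\,(k+n\sqrt k)^\beta}.$$

*(b) If $N\ge C(k+n\sqrt k)\log^2k$, then for every coarse method with $k$ calls there is an $f\in\mathcal Q_\beta(M)$ such that, with probability at least $0.9$,*
$$f(\hat x)-f^*\ge\frac{MR^2}{(C\log^2k)^\beta\,k^2\,(k+n\sqrt k)^\beta}.$$

*Proof.* (a) In this class $\lambda_j\le Mj^{-\beta}$, and
$$\sum_{j>l}\lambda_j\le\lambda_{l+1}^{1-1/\beta}M^{1/\beta}\le M(l+1)^{1-\beta}.$$
Since $m\ge\max\{4,cn\sqrt k\}$, inequality (4.1) gives $\mathbb E\|\tilde H\|\le C^\beta M(n\sqrt k)^{-\beta}$. Apply Lemma 4.1 with $i=\lfloor\nu/2\rfloor$, for which $\lambda_{i+1}\le C^\beta Mk^{-\beta}$ and $\nu-i\ge ck$.

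(b) Let $r=\lceil C'(k+n\sqrt k)\log^2k\rceil$, with $C'$ large enough that (3.7) holds. Apply Theorem 3.9 with $Mr^{-\beta}$ in place of $M$. The resulting Hessian has rank $r$ and norm at most $Mr^{-\beta}$, so the function lies in $\mathcal Q_\beta(M)$. ∎

For bounded trace, the optimal rate is thus $MR^2/(k^3+nk^{5/2})$, up to a factor $\log^2k$. Coarse Hessians improve on the $k^{-3}$ rate of the conjugate gradient method by a factor of about $n/\sqrt k$, and the improvement disappears at $k\approx n^2$.

**Remark 4.3.** Suppose that a call returned the $N\times n$ product $H\mathbf P$. Then Step 2 could assemble a coarse Hessian of order proportional to $nk$, and the proof of (a) would give the rate $MR^2/(nk^3)$ for bounded trace. By (b), keeping only $\mathbf P^TH\mathbf P$ loses a factor of about $\min\{n,\sqrt k\}$. When coarse Hessians are formed from Hessian–vector products, discarding those products therefore has a provable cost.

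## 5. Conclusions

We have found, up to logarithmic factors, the best rates that gradients and coarse Hessians can give on convex quadratics. Without spectral decay, coarse Hessians give no worst-case gain beyond a constant factor until the calls could reveal the whole Hessian. With decay, $k$ of them act as one coarse model of order $n\sqrt k$. The lower bounds cover every adaptive and randomized choice of coarse spaces, and they apply to any function class that contains these quadratics.

We do not know whether the logarithms in Theorems 3.8, 3.9 and 4.2 are needed. The matching upper bound of Section 4 is proved for quadratics in exact arithmetic, and the optimal joint dependence on $n$, $k$ and a positive constant $L$ remains open.
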